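\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\CCBC}{\mathsf{CCBC}}
\newcommand{\ECCBC}{\mathsf{ECCBC}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\diam}{\operatorname{diam}}
\renewcommand{\d}{\,\mathrm{d}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Capacity-Constrained Wasserstein Barycenters:\\
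Uniqueness, the Sharp Entropic Rate, and Dual Attainment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case rate at which entropy-regularized
capacity-constrained Wasserstein barycenters converge as the regularization
parameter $\epsilon$ tends to zero. We consider $p\ge2$ arbitrary probability
measures on a compact subset of $\R^d$, $d\ge2$, arbitrary bounded feasible
capacity densities, and a reference measure with bounded Lebesgue density.
We prove that the unregularized problem has a unique optimal tuple of plans.
The regularized barycenters converge in total variation, and the plans in
Wasserstein distance, at the rate $\epsilon^{2/(2p+1)}$, with a constant
independent of the input measures. The exponent is optimal for every $p$ and
every $d\ge2$. We also give a necessary and sufficient condition for the
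existence of bounded dual maximizers when the capacity densities are bounded
below, and we show that continuous maximizers need not exist.
\end{abstract}

\section{Introduction}\label{sec:intro}

A Wasserstein barycenter of probability measures $\nu_1,\ldots,\nu_p$ is a
measure to which all of them can be transported at the least weighted cost
\cite{AC}. Malagoda Gamage \cite{MG} introduced a version in which the $i$th
transport plan may not exceed a given capacity. In the entropy-regularized
form of that model, a reference measure $\eta$ is fixed as in \cite{Li}, the
capacities are $h_i\,(\nu_i\otimes\eta)$ with $h_i$ bounded, and each plan is
penalized by $\epsilon$ times its entropy relative to $\nu_i\otimes\eta$.

The zero-regularization theorem \cite[Theorem~5.2]{MG} states that the optimal
values differ by $O(\epsilon)$, and that the regularized plans
$\gamma_{i,\epsilon}$ and their barycenter $\nu_\epsilon$ converge weakly to the
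unregularized solution $(\overline\gamma_i,\overline\nu)$ of least entropy. The
convergence of the optimizers is obtained by compactness and carries no rate.
Quantitative rates, and the existence and regularity of dual maximizers, are
left open in \cite[Section~6]{MG}.

Our main contribution is the sharp quantitative form of this theorem. For the
quadratic cost in dimension $d\ge2$ we add one hypothesis, namely that $\eta$
has a bounded Lebesgue density. Nothing is assumed about the input measures,
and no regularity, positivity or strict feasibility is required of the
capacities. We prove that the unregularized optimal tuple is unique and that
\begin{equation}\label{eq:intro}
\|\nu_\epsilon-\overline\nu\|_{\mathrm{TV}}
+\max_i W_1(\gamma_{i,\epsilon},\overline\gamma_i)
\le C\epsilon^{2/(2p+1)}
\end{equation}
(Theorems~\ref{thm:growth} and~\ref{thm:rate}). The constant does not depend on
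the inputs, and it depends on the capacities only through their upper bound.
Theorem~\ref{thm:lower} gives a matching lower bound, already for
$W_1(\nu_\epsilon,\overline\nu)$. It also shows that the rate cannot be improved
by letting the constant depend on the problem. The worst-case rate is thus
governed by the number of measures and not by the dimension. Our upper bound
extends to general costs under a non-concentration condition.

Our second contribution concerns the capacity-clipped Gibbs formula, which is
proved in \cite[Theorem~4.18]{MG} on the hypothesis that a continuous dual
maximizer exists. For capacity densities bounded below, we show that a bounded
maximizer exists, and the formula holds, exactly when some feasible tuple has
densities bounded away from zero. Continuous maximizers can fail to exist even
for smooth, positive and strictly feasible capacities. Without capacities they
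always exist \cite{MG2}.

For two prescribed absolutely continuous marginals, Korman and McCann \cite{KM}
proved uniqueness of the capacity-constrained plan. Korman, McCann and Seis
\cite{KMS} obtained integrable potentials for that problem under strict
feasibility. Convergence of a regularized discrete version is shown in
\cite{Wu}. For a fixed finite linear program the entropic error is
exponentially small \cite{CSM,Weed}, with constants that depend on the gap
between the vertex values. Rates for unconstrained transport costs and
barycenter functionals appear in \cite{CPT,Chizat}. We know of no earlier
uniqueness theorem for the unregularized capacity-constrained barycenter and of
no earlier rate for the optimizers.

Two of our tools have antecedents in other fields. In bang-bang control,
regularization errors are derived from a bound on the measure of the set where
a switching function is small \cite{WW}. For general inputs no such bound holds
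for a single plan, and we use a product estimate involving all $p$ plans.
Cycle exchange is a classical method for convex network flows \cite{GV}, and an
acyclic flow of value $v$ in a simple unit-capacity graph on $n$ vertices has
size $O(n\sqrt v)$ \cite{GY,KL}. Lemma~\ref{lem:exchange} is a continuous,
entropic counterpart of the latter fact.

Section~\ref{sec:prelim} recalls the model and the results of \cite{MG} that we
use. Section~\ref{sec:unique} proves uniqueness and a growth inequality for the
cost. Section~\ref{sec:limit} proves \eqref{eq:intro} and its optimality.
Section~\ref{sec:dual} treats dual attainment, and
Section~\ref{sec:discussion} lists remaining questions.

\section{The capacity-constrained barycenter problem and its regularization}
\label{sec:prelim}

Let $K\subset\R^d$ be compact, let $p\ge2$, and let
$\nu_1,\ldots,\nu_p,\eta\in\P(K)$, where $\eta$ has support $K$. Fix weights
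$\lambda_i>0$ with sum $1$, and put $\lambda_*:=\min_i\lambda_i$ and
$\xi_i:=\nu_i\otimes\eta$. The costs $c_i$ are continuous on $K\times K$; they
are called \emph{quadratic} if $c_i(x,y)=\frac12|x-y|^2$. The capacity
densities are Borel functions with $0\le h_i\le H$, where $H\ge1$. We write
$s_\pm:=\max\{\pm s,0\}$. Relations between densities hold almost everywhere.

\begin{definition}[Feasible tuples and optimal values]
Let $\Q$ be the set of tuples $q=(q_1,\ldots,q_p)$ such that $0\le q_i\le h_i$ and
\[
\int_K q_i(x,y)\d\eta(y)=1,\qquad \int_K q_i(x,y)\d\nu_i(x)=r(y),
\]
with $r$ independent of $i$. The plans of $q$ are $\gamma_i=q_i\xi_i$, and its
barycenter is $\nu=r\eta$. Set
\[
\cC(q):=\sum_i\lambda_i\int c_iq_i\d\xi_i,\qquad
\cH(q):=\sum_i\lambda_i\int q_i\log q_i\d\xi_i,
\]
and let $\CCBC:=\inf_\Q\cC$ and
$\ECCBC_{\epsilon}:=\inf_\Q(\cC+\epsilon\cH)$.
\end{definition}

We always assume $\Q\ne\varnothing$. Let $\A_\infty$ be the set of families
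$(\phi,\psi)=(\phi_i,\psi_i)_{i=1}^p$ of bounded Borel functions on $K$ with
$\sum_i\lambda_i\psi_i=0$, and let $\A_0$ be the subset of continuous families.
For $(\phi,\psi)\in\A_\infty$ and $\epsilon\ge0$, put
$s_i(x,y):=\phi_i(x)+\psi_i(y)-c_i(x,y)$ and
\begin{align*}
D_\epsilon(\phi,\psi)&:=\sum_i\lambda_i
\Big[\int\phi_i\d\nu_i-\int\Phi_{\epsilon,h_i}(s_i)\d\xi_i\Big],\\
\Phi_{\epsilon,h}(s)&:=\max_{0\le z\le h}\{sz-\epsilon(z\log z-z)\}.
\end{align*}
Thus $\Phi_{0,h}(s)=hs_+$. For $\epsilon>0$, the unique maximizing $z$ is
$\Phi_{\epsilon,h}'(s)=\min\{h,e^{s/\epsilon}\}$.

\begin{theorem}[Existence and strong duality]\label{thm:known}
The functional $\cC$ has a minimizer on $\Q$. For $\epsilon>0$, the functional
$\cC+\epsilon\cH$ has a unique minimizer $q_\epsilon$ on $\Q$. Moreover,
\[
\CCBC=\sup_{\A_0}D_0,\qquad \ECCBC_\epsilon=\epsilon+\sup_{\A_0}D_\epsilon.
\]
\end{theorem}

This is \cite[Theorems~3.7, 3.9, 4.14 and~4.15]{MG}. We denote the plans and the
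barycenter of $q_\epsilon$ by $\gamma_{i,\epsilon}$ and $\nu_\epsilon$.

For $q\in\Q$, $(\phi,\psi)\in\A_\infty$ and $\epsilon\ge0$, the marginal
conditions give
\begin{equation}\label{eq:gap}
\cC(q)+\epsilon\cH(q)-\epsilon-D_\epsilon(\phi,\psi)
=\sum_i\lambda_i\int\big[\Phi_{\epsilon,h_i}(s_i)
+\epsilon(q_i\log q_i-q_i)-s_iq_i\big]\d\xi_i .
\end{equation}
The integrand is nonnegative, and for $\epsilon=0$ it equals
$|s_i|\,|q_i-h_i\mathbf 1_{\{s_i>0\}}|$. Call $(\phi,\psi)\in\A_0$
\emph{$\delta$-optimal} if $D_0(\phi,\psi)\ge\CCBC-\delta$. Such potentials
exist for every $\delta>0$. Let $\overline q$ minimize $\cC$. Adding
\eqref{eq:gap} for $q$ and for $\overline q$ shows that $\delta$-optimal
potentials satisfy
\begin{equation}\label{eq:slack}
\sum_i\lambda_i\int|s_i|\,|q_i-\overline q_i|\d\xi_i
\le\cC(q)-\cC(\overline q)+2\delta\qquad\text{for all }q\in\Q.
\end{equation}

\begin{definition}[A mixed norm for plans]
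For a finite signed measure $\sigma$ on $K\times K$, let $\|\sigma\|_*$ be the
supremum of $\int F\d\sigma$ over all Borel functions $F$ such that
\[
|F|\le1,\qquad |F(x,y)-F(x',y)|\le|x-x'|\quad\text{for all }x,x',y\in K.
\]
\end{definition}

No continuity in $y$ is required. Hence, for plans $\gamma,\gamma'$ with second
marginals $\nu=r\eta$ and $\nu'=r'\eta$,
\begin{equation}\label{eq:norm}
\begin{gathered}
\|\nu-\nu'\|_{\mathrm{TV}}:=\|r-r'\|_{L^1(\eta)}\le\|\gamma-\gamma'\|_*,\\
W_1(\gamma,\gamma')\le(1+2\diam K)\|\gamma-\gamma'\|_* .
\end{gathered}
\end{equation}

\section{Uniqueness and growth of the cost}\label{sec:unique}

The following condition involves only the costs, the weights and the reference
measure.

\begin{assumption}[Non-concentration]\label{ass:nc}
There are $A>0$ and $\alpha\in(0,1]$ such that, for all
$x_1,\ldots,x_p,x,x'\in K$, $a\in\R$, $t>0$ and $i$,
\begin{align}
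\eta\Big\{y:\Big|\sum_j\lambda_jc_j(x_j,y)-a\Big|\le t\Big\}&\le At^\alpha,
\label{eq:shell}\\
|x-x'|\;\eta\big\{y:|c_i(x,y)-c_i(x',y)-a|\le t\big\}&\le At^\alpha.
\label{eq:slab}
\end{align}
\end{assumption}

\begin{proposition}[Quadratic costs]\label{prop:quadratic}
Suppose that the costs are quadratic and that $\eta$ has a Lebesgue density
bounded by $M$. Then Assumption~\ref{ass:nc} holds with $\alpha=1$ if $d\ge2$,
and with $\alpha=1/2$ if $d=1$. The constant $A$ depends only on $d$, $M$ and
$\diam K$.
\end{proposition}

\begin{proof}
Let $D=\diam K$ and $b=\sum_j\lambda_jx_j$. The sum in \eqref{eq:shell} equals
$\frac12|y-b|^2$ plus a constant, and $|y-b|\le D$ on $K$. The volume of
$\{\frac12|y-b|^2\le v\}$ is a multiple of $v^{d/2}$. On $[0,D^2/2]$ this
function is Lipschitz if $d\ge2$ and $\frac12$-H\"older if $d=1$, which proves
\eqref{eq:shell}. For $x\ne x'$, the set in \eqref{eq:slab} lies in a slab of
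width $2t/|x-x'|$. The left side of \eqref{eq:slab} is therefore at most
$\min\{D,2MD^{d-1}t\}$, which suffices in both cases.
\end{proof}

Until the end of Subsection~\ref{subsec:rate}, the letter $C$ denotes constants
depending only on $A$, $\alpha$, $p$, $\lambda_*$ and $H$. The next lemma shows
that two feasible tuples are close if they nearly agree where $|s_i|$ is not
small. It holds for arbitrary potentials, so dual attainment is not needed.

\begin{lemma}[Comparison of feasible tuples]\label{lem:compare}
Suppose Assumption~\ref{ass:nc} holds. Let $q,q'\in\Q$, $(\phi,\psi)\in\A_0$ and
$0<t\le1$. Put
\[
g_i:=q_i-q_i',\qquad E_i:=\{|s_i|>t\},\qquad
\Lambda:=\sum_i\int_{E_i}|g_i|\d\xi_i .
\]
Then $\|g_i\xi_i\|_*\le C(t^{\alpha/p}+\Lambda)$ for every $i$.
\end{lemma}

\begin{proof}
Let $X_i(y):=\{x:|s_i(x,y)|\le t\}$ and $m_i(y):=\nu_i(X_i(y))$. If
$x_i\in X_i(y)$ for every $i$, the condition $\sum_i\lambda_i\psi_i=0$ gives
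\[
\Big|\sum_i\lambda_ic_i(x_i,y)-\sum_i\lambda_i\phi_i(x_i)\Big|\le t.
\]
Fubini's theorem and \eqref{eq:shell} yield
$\int\prod_im_i\d\eta\le At^\alpha$. By Jensen's inequality,
$\int\min_im_i\d\eta\le(At^\alpha)^{1/p}$.

The function $\Delta(y):=\int g_i(x,y)\d\nu_i(x)$ does not depend on $i$, and for
each $i$ it satisfies
$|\Delta(y)|\le Hm_i(y)+\int_{K\setminus X_i(y)}|g_i(x,y)|\d\nu_i(x)$.
Choosing at each $y$ an index that minimizes $m_i(y)$, we obtain
\begin{equation}\label{eq:Delta}
\|\Delta\|_{L^1(\eta)}\le H(At^\alpha)^{1/p}+\Lambda .
\end{equation}

Now fix $i$ and a test function $F$ for $\|\cdot\|_*$. Let $\overline F(y)$ be
the $\nu_i$-average of $F(\cdot,y)$ over $X_i(y)$, with $\overline F(y)=0$ if
$m_i(y)=0$. Put
\[
I(y):=\iint_{X_i(y)\times X_i(y)}|x-x'|\d\nu_i(x)\d\nu_i(x').
\]
When $m_i(y)>0$,
\[
\int_{X_i(y)}|F(x,y)-\overline F(y)|\d\nu_i(x)
\le\min\Big\{2m_i(y),\frac{I(y)}{m_i(y)}\Big\}\le\sqrt{2I(y)}.
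\]
If $x,x'\in X_i(y)$, then $|c_i(x,y)-c_i(x',y)-\phi_i(x)+\phi_i(x')|\le2t$. Thus
$\int I\d\eta\le A(2t)^\alpha$ by \eqref{eq:slab}. It follows that
\[
\int Fg_i\d\xi_i=\int\overline F\Delta\d\eta+\int(F-\overline F)g_i\d\xi_i
\le\|\Delta\|_{L^1(\eta)}+2\Lambda+H\sqrt{2A(2t)^\alpha}.
\]
Since $t^{\alpha/2}\le t^{\alpha/p}$, the claim follows from \eqref{eq:Delta}.
\end{proof}

\begin{theorem}[Uniqueness and growth]\label{thm:growth}
Under Assumption~\ref{ass:nc}, the functional $\cC$ has a unique minimizer
$\overline q$ on $\Q$. Let $\overline\gamma_i$ and $\overline\nu$ be its plans
and its barycenter. The plans $\gamma_i$ of every $q\in\Q$ satisfy
\begin{equation}\label{eq:growth}
\|\gamma_i-\overline\gamma_i\|_*\le C\big(\cC(q)-\CCBC\big)^{\alpha/(p+\alpha)}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\overline q$ be any minimizer and let $G:=\cC(q)-\CCBC$. Apply
Lemma~\ref{lem:compare} to $q$, $\overline q$ and $\delta$-optimal potentials.
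By \eqref{eq:slack}, $\lambda_*t\Lambda\le G+2\delta$. Letting
$\delta\downarrow0$ gives
\[
\|\gamma_i-\overline\gamma_i\|_*\le C(t^{\alpha/p}+G/t),\qquad 0<t\le1.
\]
If $G=0$, let $t\downarrow0$; this proves uniqueness. If $0<G\le1$, take
$t=G^{p/(p+\alpha)}$. If $G>1$, use $\|\gamma_i-\overline\gamma_i\|_*\le2$.
\end{proof}

\section{The sharp rate in the zero-regularization limit}\label{sec:limit}

Since $0\le\cH\le\log H$ on $\Q$, we have
$\cC(q_\epsilon)-\CCBC\le\epsilon\log H$. For $\alpha=1$, inequality
\eqref{eq:growth} then gives the rate $\epsilon^{1/(p+1)}$, which is not
optimal. To improve it, we bound the entropy that can be gained from a small
change of the marginals.

\subsection{An exchange lemma}

Let $\xi=\mu\otimes\eta$ with $\mu\in\P(K)$. Write
$\Ent(q):=\int q\log q\d\xi$ and
\[
\|\partial g\|:=\int\Big|\int g\d\eta\Big|\d\mu+\int\Big|\int g\d\mu\Big|\d\eta .
\]
A signed function $g$ may be viewed as a flow between two copies of $K$. The
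lemma removes circulations from this flow outside a prescribed set. We do so by
quadratic penalization, a device used for duality in \cite{KMS2}.

\begin{lemma}[Exchange with square-root entropy loss]\label{lem:exchange}
Let $0\le q,\overline q\le H$, let $g:=q-\overline q$, and let
$E\subset K\times K$ be a Borel set. Put
$\kappa:=\|\partial g\|+2\int_E|g|\d\xi$. There is a function $f$, lying
pointwise between $0$ and $g$, such that $f=g$ on $E$,
$\|\partial(g-f)\|=0$, and
\[
\Ent(q-f)\le\Ent(q)+9H\sqrt\kappa .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: an ordered flow.}
Let $g^\circ:=g\mathbf 1_{E^c}$, so that $\|\partial g^\circ\|\le\kappa$. For a
measurable function $\theta:K\times K\to[0,1]$, put
\[
u(x):=\int(1-\theta)g^\circ\d\eta(y),\qquad
v(y):=-\int(1-\theta)g^\circ\d\mu(x).
\]
Given $n\ge1$, choose $\theta$ to minimize
\[
\int\theta|g^\circ|\d\xi
+\frac n2\big(\|u\|_{L^2(\mu)}^2+\|v\|_{L^2(\eta)}^2\big).
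\]
A minimizer exists, since this is a continuous convex functional on a bounded
closed convex subset of $L^2(\xi)$. Set $f_n^\circ:=\theta g^\circ$. Comparison
with $\theta\equiv1$ gives $\|u\|_2^2+\|v\|_2^2\le2H/n$. Hence
\begin{equation}\label{eq:approx}
\|\partial(g^\circ-f_n^\circ)\|\to0,\qquad
\limsup_n\|\partial f_n^\circ\|\le\kappa .
\end{equation}
The gradient of the functional is $|g^\circ|-ng^\circ(u(x)-v(y))$, and it is
nonpositive on $\{\theta>0\}$. Thus, wherever $f_n^\circ\ne0$, the difference
$u(x)-v(y)$ is nonzero and has the sign of $f_n^\circ$.

\emph{Step 2: a length function.}
Define
\[
G(a):=\mu\{u\le a\}+\eta\{v\le a\},\qquad
\ell(x,y):=|G(u(x))-G(v(y))|.
\]
The function $G$ is nondecreasing with values in $[0,2]$. By Step~1,
\begin{equation}\label{eq:length}
\int\ell\,|f_n^\circ|\d\xi=\int\big(G(u(x))-G(v(y))\big)f_n^\circ\d\xi
\le2\|\partial f_n^\circ\|.
\end{equation}
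For $a\in\R$ and $z\ge0$, the interval $\{b>a:G(b)-G(a)\le z\}$ has mass at most
$z$ for the measure $u_\#\mu+v_\#\eta$. Apply this with $a=u(x)$ on
$\{u(x)<v(y)\}$, and with $a=v(y)$ on $\{v(y)<u(x)\}$. Fubini's theorem gives
$\xi\{u(x)\ne v(y),\ \ell\le z\}\le2z$. Consequently, for every $L>0$,
\begin{equation}\label{eq:short}
\int_{\{f_n^\circ\ne0\}}e^{-L\ell}\d\xi\le\int_0^\infty2zLe^{-Lz}\d z=\frac2L.
\end{equation}

\emph{Step 3: the entropy.}
On $(0,H]$ we have $|1+\log z|\le1+\log(H^2/z)$, and the right side is
decreasing. Integration gives, for $a,b\in[0,H]$,
\[
|a\log a-b\log b|\le w(|a-b|),\qquad w(z):=z\log(e^2H^2/z),\quad w(0):=0.
\]
The inequality $\log x\le x/e$ shows that $w(z)\le2H\sqrt z$. Maximizing
$w(z)-kz$ over $z$ shows that $w(z)\le kz+eH^2e^{-k}$ for every $k\in\R$. The
first bound yields $\int_Ew(|g|)\d\xi\le2H\sqrt\kappa$. We use the second with
$k=L\ell(x,y)$ on $\{f_n^\circ\ne0\}$. By \eqref{eq:length} and
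\eqref{eq:short},
\[
\int w(|f_n^\circ|)\d\xi
\le\inf_{L>0}\Big(2L\|\partial f_n^\circ\|+\frac{2eH^2}{L}\Big)
=4H\sqrt{e\|\partial f_n^\circ\|}.
\]
Since $2+4\sqrt e<9$, the functions $f_n:=g\mathbf 1_E+f_n^\circ$ satisfy
\[
\limsup_n\Ent(q-f_n)\le\Ent(q)+9H\sqrt\kappa.
\]
Let $f$ be a weak limit point of $(f_n)$ in $L^2(\xi)$. It lies between $0$ and
$g$, it equals $g$ on $E$, and $\|\partial(g-f)\|=0$ by \eqref{eq:approx}. The
functional $\Ent$ is convex and $L^2$-continuous on functions with values in
$[0,H]$. It is therefore weakly lower semicontinuous, which completes the proof.
\end{proof}

\subsection{The convergence rate}\label{subsec:rate}

\begin{theorem}[Uniform rate of convergence]\label{thm:rate}
Under Assumption~\ref{ass:nc}, for every $\epsilon>0$ and every $i$,
\begin{equation}\label{eq:rate}
\|\nu_\epsilon-\overline\nu\|_{\mathrm{TV}}
\le\|\gamma_{i,\epsilon}-\overline\gamma_i\|_*
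\le C\epsilon^{2\alpha/(2p+\alpha)},
\end{equation}
where $C$ depends only on $A$, $\alpha$, $p$, $\lambda_*$ and $H$.

In particular, let $d\ge2$, let the costs be quadratic, and let $\eta$ have a
Lebesgue density bounded by $M$. Then, for arbitrary inputs and arbitrary
feasible capacity densities $h_i\le H$,
\[
\|\nu_\epsilon-\overline\nu\|_{\mathrm{TV}}
+\max_iW_1(\gamma_{i,\epsilon},\overline\gamma_i)
\le C'\epsilon^{2/(2p+1)},
\]
where $C'$ depends only on $d$, $p$, $\lambda_*$, $H$, $M$ and $\diam K$.
\end{theorem}

\begin{proof}
We may assume $\epsilon\le1$. Set
\[
t:=\epsilon^{2p/(2p+\alpha)},\qquad
\beta:=t^{\alpha/p}=\epsilon^{2\alpha/(2p+\alpha)},
\qquad\text{so that}\qquad\epsilon=t\sqrt\beta .
\]
Choose $t\beta$-optimal potentials, and define $g_i$, $E_i$ and $\Lambda$ as in
Lemma~\ref{lem:compare} for the pair $q_\epsilon,\overline q$. That lemma gives
\begin{equation}\label{eq:reduce}
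\|g_i\xi_i\|_*\le C(\beta+\Lambda),
\end{equation}
so it suffices to prove $\Lambda\le C\beta$.

The first marginal of $g_i\xi_i$ vanishes. By \eqref{eq:norm} and
\eqref{eq:reduce}, $\|\partial g_i\|\le C(\beta+\Lambda)$. Apply
Lemma~\ref{lem:exchange} to $q_{i,\epsilon}$, $\overline q_i$ and $E_i$, and let
$f=(f_1,\ldots,f_p)$ be the resulting functions. Both $q_{i,\epsilon}-f_i$ and
$\overline q_i+f_i$ lie between $q_{i,\epsilon}$ and $\overline q_i$, so they
respect the capacities. Since $f_i$ and $g_i$ have the same marginals, the tuple
$q_\epsilon-f$ is feasible with barycenter $\overline\nu$, and the tuple
$\overline q+f$ is feasible with barycenter $\nu_\epsilon$.

Linearity of $\cC$ and optimality of $q_\epsilon$ give
\[
\cC(\overline q+f)-\cC(\overline q)=\cC(q_\epsilon)-\cC(q_\epsilon-f)
\le\epsilon\big(\cH(q_\epsilon-f)-\cH(q_\epsilon)\big)
\le C\epsilon\sqrt{\beta+\Lambda}.
\]
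Now apply \eqref{eq:slack} to $\overline q+f$. Because $f_i=g_i$ on $E_i$,
\[
\lambda_*t\Lambda\le\sum_i\lambda_i\int|s_i|\,|f_i|\d\xi_i
\le C\epsilon\sqrt{\beta+\Lambda}+2t\beta .
\]
Dividing by $\lambda_*t$ and using Young's inequality, we find
\[
\Lambda\le C\sqrt{\beta(\beta+\Lambda)}+C\beta\le\tfrac12\Lambda+C\beta .
\]
This proves \eqref{eq:rate}. The last assertion follows from
Proposition~\ref{prop:quadratic} and \eqref{eq:norm}.
\end{proof}

\begin{remark}[The hypothesis and the norm]
Some condition on $\eta$ is needed for a uniform rate. Take quadratic costs on a
ball $K$, and suppose that $\eta$ has atoms of mass $1/4$ at two points
$y_0,y_1$. Let $h_i=4$ on $K\times\{y_0,y_1\}$ and $h_i=0$ elsewhere, and let all
inputs be $\delta_x$, with $x$ closer to $y_0$ than to $y_1$. Then
$\overline\nu=\delta_{y_0}$. For fixed $\epsilon$, however,
$\nu_\epsilon\to\frac12(\delta_{y_0}+\delta_{y_1})$ as $x\to(y_0+y_1)/2$.

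The plans admit no uniform rate in total variation, even if $\eta$ has a bounded
density. Take $h_i\equiv1$ for $i<p$, which forces the barycenter to be $\eta$,
and take $h_p\equiv2$ and $\nu_p=\frac12(\delta_x+\delta_{x'})$. The optimal plan
splits $\eta$ by a hyperplane, so $\overline q_p$ has values in $\{0,2\}$.
Comparison with $q\equiv1$ gives $\cH(q_\epsilon)=O(|x-x'|/\epsilon)$. By
Pinsker's inequality, $\|q_{p,\epsilon}-\overline q_p\|_{L^1(\xi_p)}\to1$ as
$x'\to x$.
\end{remark}

\subsection{Optimality of the exponent}

\begin{theorem}[Matching lower bounds]\label{thm:lower}
Let $d\ge2$ and $p\ge2$, let the costs be quadratic, and fix the weights.
Suppose that $\eta$ has a bounded Lebesgue density which is bounded away from
zero on some open ball $B_*$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item There are $c,\epsilon_0>0$ such that, for each
$\epsilon\in(0,\epsilon_0]$, there exist finitely supported inputs and feasible
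capacity densities $h_i\le4$ with
\[
W_1(\nu_\epsilon,\overline\nu)\ge c\,\epsilon^{2/(2p+1)}.
\]
\item Let $\omega$ be a positive function with $\omega(\epsilon)\to0$ as
$\epsilon\downarrow0$. There exist inputs and feasible capacity densities
$h_i\le4$, independent of $\epsilon$, with
\[
\limsup_{\epsilon\downarrow0}
\frac{W_1(\nu_\epsilon,\overline\nu)}{\omega(\epsilon)\,\epsilon^{2/(2p+1)}}
=\infty .
\]
\end{enumerate}
\end{theorem}

In the construction, a mass of order $1/N$ can be moved between two regions.
Each input accounts for one base-$N$ digit of the cost, so that the move costs
only about $N^{-p}$ per unit mass. It also forces a flow along a chain of length
$\sqrt N$, which amplifies the change in entropy. The entropy therefore prevails
once $\epsilon\sqrt N$ exceeds a multiple of $N^{-p}$.

\begin{proof}
\emph{Step 1: the cells of a block.}
Fix an open ball $B\subset B_*$ of radius $\varrho$ with $\eta(B)\le1/4$, and a
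number $w\in(0,1/2]$. We use coordinates centered at the center of $B$. For a
large integer $L\ge2$, put
\[
N:=L^2,\qquad \tau:=\frac{\varrho^2}{16N^p}.
\]
The indices below range over $\sigma\in\{0,1\}$, $0\le j<N^p$, $0\le k<N$ and
$1\le l\le L$. Write $j=\sum_{i=1}^pk_i(j)N^{p-i}$ with digits $0\le k_i(j)<N$.
Choose pairwise disjoint Borel sets, called \emph{cells}, such that
\begin{align*}
Y_j^\sigma&\subset\Big\{0\le\tfrac12|y|^2-\tfrac18\varrho^2-(j+16\sigma)\tau<\tau,
\quad(2\sigma-1)y_2\ge\tfrac14\varrho\Big\},&\eta(Y_j^\sigma)&=aN^{-p},\\
S_k^\sigma&\subset\Big\{|y|<\tfrac12\varrho,\quad k\le4Ny_1/\varrho<k+1\Big\},
&\eta(S_k^\sigma)&=a/N,\\
T_l&\subset\big\{|y|<\tfrac12\varrho,\quad y_1<0\big\},&\eta(T_l)&=a/L.
\end{align*}
The three regions displayed have volumes at least constant multiples of
$N^{-p}$, $N^{-1}$ and $1$, and $\eta$ has no atoms. The choice is therefore
possible with some $a\in(0,1/20]$ independent of $L$. Since $N^p\ge16$, the cells
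$Y_j^\sigma$ lie in $\{\varrho/2\le|y|<\varrho/\sqrt2\}$.

\emph{Step 2: the atoms and capacities of a block.}
Put $m:=wa/N$. Each input receives atoms of total mass $w$. Each atom is
assigned a \emph{supply} and is linked to some cells, as follows.
\[
\begin{array}{c|c|c|c|l}
\text{input}&\text{atom}&\text{mass}&\text{supply}&\text{linked cells}\\\hline
i<p&x_{i,k}&w/(2N)&m/N&Y_j^0,\ Y_j^1\text{ with }k_i(j)=k\\
i<p&x_{i,*}&w/2&(L+2)m&\text{all }S_k^\sigma\text{ and all }T_l\\
p&x_k^\sigma&w/(4N)&m/N&S_k^\sigma,\text{ and }Y_j^\sigma\text{ with }k_p(j)=k\\
p&z_0&w/(2L+2)&m&T_1\text{ and all }S_k^0\\
p&z_l,\ 0<l<L&w/(2L+2)&m&T_l,\ T_{l+1}\\
p&z_L&w/(2L+2)&m&T_L\text{ and all }S_k^1
\end{array}
\]
No supply exceeds the mass of its atom, and the total supply of each input is
$(L+3)m$. On a link $\{x\}\times Z$, let $h_i$ be the constant for which the
link has total capacity $mN^{-p}$, $m/N$ or $m$, according as $Z$ is a cell of
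type $Y$, $S$ or $T$. These constants belong to
\[
\{2,\ 4,\ 2/N,\ 2/L,\ (2L+2)/N,\ 2+2/L\},
\]
so they are at most $4$.

A \emph{block plan} is a tuple of nonnegative measures on the links that
respects the capacities, sends from each atom exactly its supply, and has a
common second marginal $\nu$. Its cost $\cC$ and entropy $\cH$ are the usual
integrals, restricted to the links.

Provisionally place all atoms named $x$ at the origin, and all atoms named $z$
at $\zeta e_1$, where $\zeta:=4N\tau/(\lambda_p\varrho)$. For large $L$ this
point lies in $B$. The actual atoms are distinct points of $B$, chosen so close
to these positions that the cost of every block plan changes by at most $\tau m$.

\emph{Step 3: the structure of block plans.}
The supply of $x_{i,*}$ equals its total capacity. Hence $\nu$ is a fixed measure
on the cells $S_k^\sigma$ and $T_l$, with masses $m/N$ and $m$ respectively. Put
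$n_j^\sigma:=\nu(Y_j^\sigma)$. The supplies of the atoms $x_{i,k}$ give
\begin{equation}\label{eq:digits}
\sum_\sigma\sum_{j:\,k_i(j)=k}n_j^\sigma=\frac mN
\qquad\text{for all }i<p\text{ and all }k.
\end{equation}
In particular, $\sum_{\sigma,j}n_j^\sigma=m$. Define the \emph{parameter}
$\theta\in[0,1]$ of the block plan by $\sum_jn_j^1=\theta m$.

The atom $x_k^\sigma$ sends $n^\sigma(k):=\sum_{j:\,k_p(j)=k}n_j^\sigma$ to
cells of type $Y$, and hence $m/N-n^\sigma(k)$ to $S_k^\sigma$. Thus
$S_k^\sigma$ receives exactly $n^\sigma(k)$ from $z_0$ if $\sigma=0$, and from
$z_L$ if $\sigma=1$. It follows that $z_0$ sends $\theta m$ to $T_1$. By
induction, $T_l$ receives $\theta m$ from $z_{l-1}$ and $(1-\theta)m$ from $z_l$.

Every $\theta\in[0,1]$ occurs. Saturate the links of the atoms $x_{i,*}$. Use the
density $\theta h_i$ on all links into the cells $Y_j^1$ and on the links
$\{x_k^0\}\times S_k^0$, $\{z_L\}\times S_k^1$ and $\{z_{l-1}\}\times T_l$. Use
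$(1-\theta)h_i$ on the remaining links. This defines a block plan
$\gamma^\theta$ with parameter $\theta$.

\emph{Step 4: cost and entropy.}
Let $\gamma$ be a block plan with parameter $\theta$. Expand
$\frac12|x-y|^2=\frac12|x|^2+\frac12|y|^2-x\cdot y$ at the provisional positions.
Only two contributions to the cost depend on $\gamma$:
\begin{align*}
\int_{\bigcup Y_j^\sigma}\tfrac12|y|^2\d\nu
&=\tfrac18\varrho^2m+\tau\sum_{\sigma,j}(j+16\sigma)n_j^\sigma+e',\\
-\lambda_p\zeta\int_{\{z_0,z_L\}\times\bigcup S_k^\sigma}y_1\d\gamma_p
&=-\tau\sum_{\sigma,j}k_p(j)n_j^\sigma-e'',
\end{align*}
where $e',e''\in[0,\tau m]$. By \eqref{eq:digits}, the sum
$\sum_{\sigma,j}(j-k_p(j))n_j^\sigma$ does not depend on $\gamma$. At the actual
positions we therefore have, with $C_0$ independent of $\gamma$,
\begin{equation}\label{eq:blockcost}
|\cC(\gamma)-C_0-16\tau m\theta|\le2\tau m .
\end{equation}

For the entropy, divide the links not issuing from an atom $x_{i,*}$ into the
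following groups:
\begin{itemize}[nosep]
\item for each input, all its links into cells of type $Y$;
\item all links $\{x_k^\sigma\}\times S_k^\sigma$;
\item all links from $z_0$ or $z_L$ into cells of type $S$;
\item for each $l$, the two links from $z_{l-1}$ and $z_l$ into $T_l$.
\end{itemize}
By Step~3, every block plan gives mass $m$ to each group, and $\gamma^{1/2}$ has
constant density on each group. By Jensen's inequality, the entropy of $\gamma$
on a group is at least that of $\gamma^{1/2}$. On the group of $T_l$, Jensen's
inequality on each of the two links shows that the excess is at least
\[
m\big[\theta\log(2\theta)+(1-\theta)\log(2(1-\theta))\big]
\ge2m(\theta-\tfrac12)^2 .
\]
Therefore
\begin{equation}\label{eq:blockentropy}
\cH(\gamma)-\cH(\gamma^{1/2})\ge2\lambda_pLm(\theta-\tfrac12)^2 .
\end{equation}

Let $\overline\theta$ and $\theta_\epsilon$ be the parameters of block plans
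minimizing $\cC$ and $\cC+\epsilon\cH$. Comparison with $\gamma^0$ in
\eqref{eq:blockcost} gives $\overline\theta\le1/4$. Comparison with
$\gamma^{1/2}$ in \eqref{eq:blockcost} and \eqref{eq:blockentropy} gives
$2\epsilon\lambda_pLm(\theta_\epsilon-\frac12)^2\le12\tau m$. Hence
\begin{equation}\label{eq:separation}
\theta_\epsilon-\overline\theta\ge\frac18\qquad\text{whenever}\qquad
\epsilon\ge\epsilon(L):=\frac{384\,\tau}{\lambda_pL}
=\frac{24\varrho^2}{\lambda_p}L^{-(2p+1)}.
\end{equation}

\emph{Step 5: assembling blocks.}
Take finitely or countably many blocks, in disjoint balls of total
$\eta$-measure at most $1/4$, whose numbers $w$ sum to $1/2$. Let
$\Sigma\le1/2$ be their total supply, which is the same for every input.
Complete $\nu_i$ by one further atom $b_i$ of mass $1/2$. Choose disjoint sets
$R_1,R_2,R_3$ of $\eta$-measure $1/4$ outside the balls. Add the following links,
each with constant capacity density.
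\begin{itemize}[nosep]
\item Each block atom is linked to $R_1$ if $i<p$, and to $R_2$ if $i=p$, with
capacity equal to its mass minus its supply.
\item The atom $b_i$ is linked to $R_2$ if $i<p$, and to $R_1$ if $i=p$, with
capacity $\frac12-\Sigma$. It is also linked to $R_3$, with capacity $\Sigma$.
\end{itemize}
Set $h_i=0$ off all links. Then $h_i\le4$ everywhere.

In a feasible tuple the links of each $b_i$ are saturated, since their total
capacity is the mass of $b_i$. The inputs $p$ and $1$ then show that the
barycenter gives mass $\frac12-\Sigma$ to $R_1$ and to $R_2$. This forces all the
added links to be saturated, so the tuple restricts to a block plan on each
block. Conversely, any choice of block plans, together with the saturated added
links, is feasible. Cost and entropy are additive over the links. Hence
$\overline q$ and $q_\epsilon$ restrict to minimizers on every block.

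Fix one block, and let
$F(y):=\big(\varrho/4-\operatorname{dist}(y,\bigcup_jY_j^1)\big)_+$. This
function is $1$-Lipschitz. It equals $\varrho/4$ on the cells $Y_j^1$, and it
vanishes on the cells $Y_j^0$ and outside $B$. On the rest of $B$, all feasible
barycenters coincide. By \eqref{eq:separation}, for $\epsilon\ge\epsilon(L)$,
\begin{equation}\label{eq:lower}
W_1(\nu_\epsilon,\overline\nu)\ge\int F\d(\nu_\epsilon-\overline\nu)
\ge\frac{\varrho m}{32}=\frac{\varrho wa}{32L^2}
=c_{B,w}\,\epsilon(L)^{2/(2p+1)},
\end{equation}
where $c_{B,w}>0$ does not depend on $L$.

For (i), use one block with $w=1/2$ and the least $L$ such that
$\epsilon(L)\le\epsilon$. For small $\epsilon$, this $L$ is large and
$\epsilon(L)\ge2^{-(2p+1)}\epsilon$. For (ii), use balls $B_n$ and numbers
$w_n=2^{-n-1}$, $n\ge1$. Choose $L_n$ so large that the threshold $\epsilon_n$ of
the $n$th block satisfies $\epsilon_n\le1/n$ and
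$\omega(\epsilon_n)\le c_{B_n,w_n}/n$. By \eqref{eq:lower}, the quotient in (ii)
is at least $n$ at $\epsilon=\epsilon_n$.
\end{proof}

\begin{remark}[Optimality of the growth inequality]
With one block, the plan $\gamma^1$ has excess cost at most
$20\tau m=O(N^{-p-1})$. Its barycenter is at $W_1$-distance at least a constant
multiple of $1/N$ from $\overline\nu$. The exponent $1/(p+1)$ that
\eqref{eq:growth} gives for $\alpha=1$ is therefore optimal as well.
\end{remark}

\section{Dual attainment and the clipped Gibbs relation}\label{sec:dual}

In this section the costs are arbitrary continuous functions, and
Assumption~\ref{ass:nc} is not used. Let $\epsilon>0$. By \eqref{eq:gap} and
Theorem~\ref{thm:known}, the functional $D_\epsilon$ has the same supremum over
$\A_\infty$ as over $\A_0$. Moreover, $(\phi,\psi)\in\A_\infty$ is a maximizer if
and only if
\begin{equation}\label{eq:gibbs}
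q_{i,\epsilon}(x,y)=\min\Big\{h_i(x,y),\,
\exp\frac{\phi_i(x)+\psi_i(y)-c_i(x,y)}{\epsilon}\Big\}
\qquad\text{for every }i.
\end{equation}

\begin{theorem}[Characterization of bounded dual attainment]\label{thm:dual}
Suppose that the $h_i$ are bounded away from zero, and let $\epsilon>0$. Then
$D_\epsilon$ has a maximizer in $\A_\infty$ if and only if there are $q^0\in\Q$
and $\delta>0$ such that $q_i^0\ge\delta$ for every $i$.
\end{theorem}

The condition does not involve $\epsilon$ or the costs, and it holds whenever
all $h_i\ge1$. It also follows from strict feasibility in the sense of
\cite{KMS}: if $q\in\Q$ and $q_i\le\vartheta h_i$ with $\vartheta<1$, take
$q^0=(1-\delta)q+\delta$ with $\delta$ small. As in \cite{KMS}, the proof starts
from an $L^1$ coercivity estimate. Here that estimate may be degenerate, and we
complete it by truncation.

\begin{proof}
If a maximizer exists, \eqref{eq:gibbs} shows that $q^0=q_\epsilon$ has the
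required property. Conversely, let $q^0$ be given. In this proof, constants may
depend on all the data. For bounded Borel functions $u=u(x)$ and $v=v(y)$, set
\[
D^i(u,v):=\int\big[q_i^0\,(u+v)-\Phi_{\epsilon,h_i}(u+v-c_i)\big]\d\xi_i .
\]
Then $D_\epsilon(\phi,\psi)=\sum_i\lambda_iD^i(\phi_i,\psi_i)$ on $\A_\infty$. As
a function of $z=u+v$, the integrand is concave with derivative $q_i^0-P_i(z)$,
where $P_i(z):=\min\{h_i,e^{(z-c_i)/\epsilon}\}$. Since
$\Phi_{\epsilon,h}(s)\ge hs_+-C$ for $h\le H$,
\begin{equation}\label{eq:coercive}
D^i(u,v)\le C-\int\big[\delta(u+v)_-+(h_i-q_i^0)(u+v)_+\big]\d\xi_i .
\end{equation}
Let $a_i(x):=\int(h_i-q_i^0)\d\eta$ and $b_i(y):=\int(h_i-q_i^0)\d\nu_i$. Call a
sequence of pairs $(u,v)$ \emph{controlled} if
\[
\int(u_-+a_iu_+)\d\nu_i+\int(v_-+b_iv_+)\d\eta
\]
is bounded along it.

\emph{Step 1: normalization.}
Suppose that $\xi_i\{h_i>q_i^0\}>0$ and that $D^i$ is bounded below along a
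sequence. We show that the sequence becomes controlled after shifts
$(u,v)\mapsto(u+k,v-k)$ by constants.

Choose $\kappa>0$ with $\xi_i\{h_i-q_i^0\ge\kappa\}\ge3\kappa$. Let $u_0$ be a
$\kappa$-quantile of $u$, so that $\nu_i\{u<u_0\}\le\kappa\le\nu_i\{u\le u_0\}$,
and let $v_0$ be a $\kappa$-quantile of $v$ under $\eta$. Shift so that $u_0=0$.
The sets
\[
\{u\le0,\ v\le v_0\}\qquad\text{and}\qquad
\{u\ge0,\ v\ge v_0,\ h_i-q_i^0\ge\kappa\}
\]
have $\xi_i$-measure at least $\kappa^2$ and $\kappa$. Hence \eqref{eq:coercive}
gives $|v_0|\le C$. Integrating $(u+v)_-$ over $\{v\le v_0\}$ and over
$\{u\le0\}$ now bounds $\int u_-\d\nu_i$ and $\int v_-\d\eta$. The remaining
terms are bounded by \eqref{eq:coercive}, because $u_+\le(u+v)_++v_-$ and
$v_+\le(u+v)_++u_-$.

\emph{Step 2: truncation.}
Let $C_1:=\max_j\|c_j\|_\infty+\epsilon\log H$. For a controlled sequence there
is $R\ge0$ such that neither of the following operations decreases $D^i$.
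\begin{enumerate}[label=\textup{(T\arabic*)}]
\item For $R_1,R_2\ge R$, replace $u$ by $\max\{u,-R_1\}$, and then $v$ by
$\max\{v,-R_2\}$.
\item If $u\ge-R_1$, lower values of $v$ that exceed $R_1+C_1$ to values not
below $R_1+C_1$. The roles of $u$ and $v$ may be exchanged.
\end{enumerate}
Operation (T2) is valid for any pair, because $P_i(z)=h_i\ge q_i^0$ for
$z\ge C_1$. For the first half of (T1), it suffices to show that
\begin{equation}\label{eq:row}
\int\big[q_i^0-P_i(z+v(y))\big]\d\eta(y)\ge0
\qquad\text{for $\nu_i$-a.e.\ $x$ and all }z\le-R.
\end{equation}
Let $Z:=\{b_i>0\}$. For $y\notin Z$ we have $P_i\le h_i=q_i^0$, which settles the
case $\eta(Z)=0$. Otherwise, the integral in \eqref{eq:row} is at least
\[
\delta\eta(Z)-H\eta(Z\cap\{v>k\})-e^{(k-R+\|c_i\|_\infty)/\epsilon}
\]
for every $k>0$. Since the sequence is controlled,
\[
\eta(Z\cap\{v>k\})\le\eta\{0<b_i<k^{-1/2}\}+Ck^{-1/2},
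\]
and the right side tends to zero as $k\to\infty$. Choosing first $k$ and then $R$
large proves \eqref{eq:row}. The truncation of $u$ leaves $u_+$ unchanged, so the
symmetric argument proves the second half of (T1).

Each $D^i$ is concave and Lipschitz on $L^2(\nu_i)\times L^2(\eta)$, hence weakly
upper semicontinuous. Any weak limit point of a uniformly bounded maximizing
sequence, for $D^i$ or for $D_\epsilon$, is therefore a maximizer.

\emph{Step 3: the case $\eta\{\min_ib_i>0\}>0$.}
Take a maximizing sequence $(\phi,\psi)$ for $D_\epsilon$. Each $D^i$ is bounded
above, so each is bounded below along the sequence. By Step~1 there are
constants $k_i$, varying along the sequence, such that
$(\phi_i+k_i,\psi_i-k_i)$ is controlled. On a set of positive measure where
$\min_ib_i$ is bounded away from zero, all the functions $\psi_i-k_i$ are bounded
in $L^1$. Thus $\overline k:=\sum_i\lambda_ik_i$ is bounded. Shifting by
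$k_i-\overline k$ instead, we obtain a controlled maximizing sequence in
$\A_\infty$.

Take $R$ valid for all $i$, and put $R':=R+C_1$. By (T1), we may replace $\phi_i$
by $\max\{\phi_i,-R\}$ and $\psi_i$ by $\psi_i':=\max\{\psi_i,-R'/\lambda_*\}$.
At a point $y$ where some $\psi_i$ has changed,
\[
\sum_j\lambda_j\min\{\psi_j'(y),R'\}\le0<\sum_j\lambda_j\psi_j'(y).
\]
At such a point, replace $(\psi_j')_j$ by the convex combination of $(\psi_j')_j$
and $(\min\{\psi_j',R'\})_j$ whose weighted sum is zero. This is a measurable
operation of type (T2). The new functions $\psi_j$ are uniformly bounded below
and have zero weighted sum, so they are uniformly bounded. A last application of
(T2) bounds the $\phi_i$ from above. The resulting maximizing sequence is
uniformly bounded, and a maximizer exists.

\emph{Step 4: the case $\min_ib_i=0$ almost everywhere.}
Each $D^i$ has a maximizer $(u_i,v_i)$ among all bounded pairs. Indeed, if
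$h_i=q_i^0$, the constant pair $(0,C_1)$ maximizes the integrand pointwise.
Otherwise Steps~1 and~2 give a uniformly bounded maximizing sequence.

Let $k:=\sup_K\sum_j\lambda_jv_j$. At almost every $y$, take the first $i$ with
$b_i(y)=0$, and increase $v_i(y)$ until $\sum_j\lambda_jv_j(y)=k$. On the
remaining null set, use $i=1$. No $D^i$ decreases, since $P_i\le h_i=q_i^0$ where
$b_i(y)=0$. The family $(u_i+k,v_i-k)_i$ belongs to $\A_\infty$ and maximizes
every $D^i$, so it maximizes $D_\epsilon$.
\end{proof}

The class $\A_\infty$ cannot be replaced by $\A_0$, even when $q\equiv1$ is
strictly feasible.

\begin{proposition}[Failure of continuous attainment]
Let $K=[-1,1]$, let $\eta$ be uniform, and let $p=2$ and $\nu_1=\nu_2=\delta_0$.
Take quadratic costs, $h_1=3+y$ and $h_2=3-y$. For $0<\epsilon\le1/20$, the
functional $D_\epsilon$ has a maximizer in $\A_\infty$ and none in $\A_0$.
\end{proposition}

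\begin{proof}
A bounded maximizer exists by Theorem~\ref{thm:dual}. Suppose that there is a
continuous one, and put $e_i(y):=\exp(s_i(0,y)/\epsilon)$. By \eqref{eq:gibbs}
and continuity, the barycenter has the density
$r=\min\{h_1,e_1\}=\min\{h_2,e_2\}$, with equality at every point.

For $y<0$ we have $r\le h_1<h_2$, and so $e_2=r$. Similarly, $e_1=r$ for $y>0$.
Thus $e_1(0)=e_2(0)=r(0)\le3$. The zero-sum condition gives
\[
r(y)\le e_1(y)^{\lambda_1}e_2(y)^{\lambda_2}=r(0)e^{-y^2/(2\epsilon)}.
\]
Therefore $1=\int r\d\eta\le\frac32\sqrt{2\pi\epsilon}<1$, a contradiction.
\end{proof}

\section{Discussion and future directions}\label{sec:discussion}

For quadratic costs and a reference measure with bounded density, the
capacity-constrained barycenter is unique whatever the inputs are, so no
selection takes place in the limit. In dimension $d\ge2$, a regularization
parameter of order $\delta^{p+1/2}$ guarantees accuracy $\delta$ in total
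variation, and this order is needed in the worst case. The term $p$ comes from
the product estimate in Lemma~\ref{lem:compare}, and the term $1/2$ from
Lemma~\ref{lem:exchange}.

In dimension one, Theorem~\ref{thm:rate} gives the exponent $2/(4p+1)$, and we do
not know whether it is optimal. Our lower bounds use atomic inputs and
capacities with fine structure. They leave room for faster rates in smaller
classes, such as constant capacities. It would also be useful to characterize
dual attainment when the capacities may vanish, and to use the bounded
potentials of Theorem~\ref{thm:dual} in the analysis of scaling algorithms.

\end{document}
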